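\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{assM}{Assumption (M)}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bmm}{\mathbf m}
\newcommand{\tB}{\tilde B}
\newcommand{\dd}{\mathrm d}

\title{Root-$T$ estimation of a COGARCH(p,q) model from endogenous observation times with short but non-vanishing gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

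\begin{document}
\maketitle

\begin{abstract}
We estimate a stationary COGARCH(p,q) model from prices recorded on $[0,T]$ at stopping times that may depend, in an unknown way, on the price and on the latent volatility. The gaps between observations do not shrink as $T$ grows. We assume a compact set of non-degenerate parameters, returns with a moment of order above eight, and a standardized L\'evy noise whose otherwise unknown jump measure has a known second moment and a zero third moment. We construct an estimator and a constant $D_0>0$ with the following property. If every interval of length $D_0$ contains an observation with conditional probability at least $1/2$, the estimator is strongly consistent, and it is $\sqrt T$-consistent uniformly over all such schemes. It is asymptotically normal at interior parameters under jointly stationary and ergodic sampling. For the COGARCH(1,1) model, the rate $\sqrt T$ is attained under any known bound on the gaps, however large. With no restriction on the gaps, consistent estimation can be impossible.
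\end{abstract}

\section{Introduction}

The COGARCH(1,1) process of Kl\"uppelberg et al.\ (2004) and the COGARCH(p,q) process of Brockwell et al.\ (2006) are meant, among other things, for irregularly spaced financial data. In such data the observation times are informative: trades arrive faster when volatility is high, and quotes change because the price has moved. Renault and Werker (2011) document the large effect of this dependence on volatility measurement.

The available estimators do not allow for it. The methods of Haug et al.\ (2007), Chadraa (2010), Bibbona and Negri (2015) and do R\^ego Sousa et al.\ (2019) use equally spaced returns. Maller et al.\ (2008) treat a deterministic irregular grid by a pseudo-likelihood, which Iacus et al.\ (2015) extend to all orders. That method rests on a discrete time approximation, and its asymptotic theory, given by Kim and Lee (2013) for the order (1,1), requires a vanishing mesh.

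For other models, Fukasawa (2010) and Li et al.\ (2014) study realized volatility at endogenous times, again with a vanishing mesh. At a fixed frequency, Duffie and Glynn (2004) observe the Markov state and specify the sampling intensity, while Bosserhoff et al.\ (2026) estimate a CARMA model under renewal sampling. We know of no result that combines a latent volatility, an unspecified endogenous sampling mechanism and gaps that do not shrink.

This paper gives such a result. The obstacle is that a gap is correlated with the noise inside it, so moments conditional on the gaps can no longer be computed. We avoid conditioning on them. Instead, we build from the data a sequence of quadratic polynomials whose values at the \emph{unobserved} state are samples of one local martingale, whatever the stopping times are. Some coefficients can be chosen freely at each observation, and we choose them by feedback so that the linear and quadratic parts stay tight. The constant term is then an observable estimating function, equal to a martingale up to a tight remainder.

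Under Assumption (M) below, Theorem \ref{thm:main} shows that this function estimates all the parameters of a COGARCH(p,q) model at the rate $\sqrt T$. The gaps may be unbounded, but their scale must lie below a threshold $D_0$ that depends neither on $T$ nor on the sampling mechanism. We do not optimize $D_0$ and make no claim of efficiency. For the order (1,1) and gaps with a known bound, Theorem \ref{thm:11} removes the threshold. Theorem \ref{thm:imp} shows that some condition on the gaps is needed.

Two ingredients are classical. The matrix exponential calculus is that of polynomial processes (Cuchiero et al., 2012); for its use in estimating equations see Kessler and S\o rensen (1999). Stabilization under irregular sampling is a standard subject in control theory (Hetel et al., 2017). What is new, to our knowledge, is the use of the second to eliminate the latent state from the first.

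Section \ref{sec:pre} defines the sampling schemes and collects two tools. Section \ref{sec:main} constructs the estimator and proves the main result. Section \ref{sec:long} deals with large gaps.

\section{Preliminaries}\label{sec:pre}

We work with a filtration $(\cF_t)_{t\ge0}$ satisfying the usual conditions. It may be larger than the one generated by the model.

\begin{defn}
A \emph{sampling scheme} is a sequence of finite stopping times $0=\tau_0<\tau_1<\dots$ tending to infinity. We write $\Delta_i=\tau_i-\tau_{i-1}$ and $N(t)=\max\{i:\tau_i\le t\}$. The scheme belongs to the class $\cS(D)$ if
\[
P\bigl(N(t+D)=N(t)\mid\cF_t\bigr)\le 1/2\qquad\text{for all }t\ge0 .
\]
\end{defn}

The classes $\cS(D)$ increase with $D$. They contain every scheme with $\Delta_i\le D$ and every non-explosive point process with $(\cF_t)$-intensity at least $(\ln 2)/D$. No stationarity is required.

Let $1/\varepsilon$ be a positive integer. We call a gap \emph{long} if it exceeds $\varepsilon$, and we put $\Lambda_{j,i}=\sum_{l=j}^i\Delta_l\mathbf 1_{\Delta_l>\varepsilon}$.

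\begin{lem}\label{lem:gaps}
Given $\varepsilon$ and $K,\nu\ge1$, there is $D_0>0$ with the following property. For every scheme in $\cS(D_0)$ there is, on an extension of the probability space, a stationary ergodic sequence $W_k\ge0$, whose law does not depend on the scheme, such that $\|W_k\|_{L^\nu}\le\varepsilon$ and
\begin{equation}\label{eq:W}
e^{K\Lambda_{j,i}}\le1+W_k\,e^{(\tau_i-\tau_{j-1})/4}\qquad\text{whenever }[\tau_{j-1},\tau_i]\text{ meets }[k-1,k].
\end{equation}
\end{lem}

\begin{proof}
Divide the line into cells $((n-1)h,nh]$ with $h=\varepsilon/3$. Given the past, a cell with $n\ge1$ contains no observation with probability at most $\pi=2^{-\lfloor h/D_0\rfloor}$. Using auxiliary uniform variables, we can therefore mark the cells, $n\in\mathbb Z$, independently with probability $\pi$, so that every empty cell with $n\ge1$ is marked. For a block $J$ of consecutive cells, let $|J|$ be its length and $n_J$ its number of marks. Set
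\[
W_k=\sum_J\bigl(e^{K\varepsilon n_J}-1\bigr)e^{-|J|/4},
\]
the sum being over the blocks within distance one of $[k-1,k]$. This sequence is stationary and ergodic.

A long gap $\Delta$ contains at least $\Delta/h-2\ge\Delta/\varepsilon$ empty cells. Hence $\Lambda_{j,i}\le\varepsilon n_J$ for the block $J$ of all cells inside $[\tau_{j-1},\tau_i]$, which gives \eqref{eq:W}. Finally, $(y-1)^\nu\le y^\nu-1$ for $y\ge1$, so
\[
\|W_k\|_{L^\nu}\le\sum_{n\ge1}(n+3/h+2)\,e^{-nh/4}\Bigl[\bigl(1+\pi(e^{\nu K\varepsilon}-1)\bigr)^n-1\Bigr]^{1/\nu}.
\]
This tends to zero with $\pi$ by dominated convergence.
\end{proof}

A pair of real matrices $(F,H)$ is \emph{controllable} if no complex left eigenvector of $F$ annihilates $H$. Equivalently, the columns of $H,FH,F^2H,\dots$ span the whole space. The next formula is due to Bass (see Armstrong, 1975).

\begin{lem}\label{lem:bass}
Let $(F,H)$ be controllable and $\lambda>\|F\|$. Put
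\[
P=\int_0^\infty e^{-2\lambda t}e^{tF}HH^\top e^{tF^\top}\dd t,\qquad \cK=\tfrac12H^\top P^{-1}.
\]
Then $e^{-u(F+H\cK)}$ multiplies the norm $(f^*P^{-1}f)^{1/2}$ by $e^{-\lambda u}$.
\end{lem}

\begin{proof}
Controllability makes $P$ positive definite, and $(F-\lambda)P+P(F-\lambda)^\top=-HH^\top$. Hence $(F+H\cK)P+P(F+H\cK)^\top=2\lambda P$. Multiply by $P^{-1}$ on both sides and differentiate the squared norm.
\end{proof}

\section{Main Result}\label{sec:main}

For $1\le p\le q$, the COGARCH(p,q) model is given by $G_0=0$ and
\[
\dd G_t=\sqrt{V_t}\,\dd L_t,\qquad V_t=\alpha_0+\ba^\top Y_{t-},\qquad
\dd Y_t=BY_{t-}\dd t+\be V_t\,\dd[L,L]^d_t .
\]
Here $\ba=(a_1,\dots,a_p,0,\dots,0)^\top$ and $\be=(0,\dots,0,1)^\top$ lie in $\mathbb R^q$, and $B$ is the companion matrix with last row $(-b_q,\dots,-b_1)$. Let $\Pi$ be the L\'evy measure of $L$, and put $\mu=\int y^2\Pi(\dd y)$ and $\kappa=\int y^4\Pi(\dd y)$. We regard $\mu\in(0,1]$ as known; Iacus et al.\ (2015) take $\mu=1$. The parameter is
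\[
\theta=(\alpha_0,a_1,\dots,a_p,b_1,\dots,b_q,\kappa).
\]
Define $\tB=B+\mu\be\ba^\top$, $\chi=\int_0^\infty(\ba^\top e^{\tB t}\be)^2\dd t$ and the polynomials
\[
a(\zeta)=\sum_{j=1}^pa_j\zeta^{j-1},\qquad b(\zeta)=\det(\zeta-B),\qquad
\tilde b=b-\mu a=\det(\zeta-\tB),\qquad \check b=\tilde b+a .
\]
Let $\Theta^\circ$ be the open set of parameters such that:
\begin{itemize}
\item $\alpha_0>0$, $\kappa>0$, $\kappa\chi<1$ and $1+\kappa\,\ba^\top\be>0$;
\item $a$ and $b$ are coprime, and all zeros of $\tilde b$ and $\check b$ have negative real part.
\end{itemize}
The inequality $\kappa\chi<1$ is the usual condition for $V$ to have a finite variance. The last inequality follows from the usual positivity condition $\ba^\top e^{Bt}\be\ge0$. When $\mu=1$ we have $\check b=b$. We fix a compact set $\Theta\subset\Theta^\circ$ and constants $s>4$ and $\Gamma<\infty$.

\begin{assM}
The true parameter $\theta_0$ lies in $\Theta$. The process $L$ is a two-sided L\'evy process, and an $(\cF_t)$-L\'evy process for $t\ge0$, with $EL_1=0$, $EL_1^2=1$ and $\int y^3\Pi(\dd y)=0$. The state $Y$ is an adapted stationary solution, $Y_t$ being a fixed measurable function of the past increments of $L$. Moreover $V\ge\alpha_0$ and $E|Y_0|^s+E|G_1|^{2s}\le\Gamma$.
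\end{assM}

Brockwell et al.\ (2006, Theorem 3.1, Proposition 4.1 and Theorem 5.1) give sufficient conditions for the stationarity, the moments and the positivity. Assumption (M) is in force from now on. In this section, $c$ and $C$ denote positive constants that depend only on $\Theta,\mu,s,\Gamma$. The data are the pairs $(\tau_i,G_{\tau_i})$ with $\tau_i\le T$, and we write $r_i=(G_{\tau_i}-G_{\tau_{i-1}})^2$.

\medskip
Put $Z=Y-EY_0$ and
\[
m=\frac{\alpha_0b(0)}{\tilde b(0)},\qquad \omega=\frac{\kappa m^2}{1-\kappa\chi},\qquad
\Sigma=\omega\int_0^\infty e^{\tB t}\be\be^\top e^{\tB^\top t}\dd t .
\]
We have $m>0$ on $\Theta^\circ$, since $b=(1-\mu)\tilde b+\mu\check b$. Also
\begin{equation}\label{eq:lyap}
\tB\Sigma+\Sigma\tB^\top+\omega\be\be^\top=0,\qquad\omega=\kappa(m^2+\ba^\top\Sigma\ba).
\end{equation}
The model reads $V_t=m+\ba^\top Z_{t-}$ and $\dd Z_t=\tB Z_t\dd t+\be V_t\,\dd([L,L]^d_t-\mu t)$.

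Let $\mathcal P$ be the space of polynomials of degree at most two in $(r,z)\in\mathbb R\times\mathbb R^q$. With $v=m+\ba^\top z$, define a linear map $\cA=\cA_\theta$ on $\mathcal P$, entry by entry, by
\begin{equation}\label{eq:gen}
\begin{gathered}
\cA1=0,\qquad\cA r=v,\qquad\cA z=\tB z,\qquad\cA r^2=6rv+\kappa v^2,\\
\cA(rz)=r\tB z+vz+\kappa v^2\be,\qquad
\cA(zz^\top)=\tB zz^\top+zz^\top\tB^\top+\kappa v^2\be\be^\top .
\end{gathered}
\end{equation}
It does not raise degrees. A jump $y$ of $L$ moves $(G,Z)$ by $(\sqrt V y,Vy^2\be)$, and $\int y^3\Pi(\dd y)=0$. Hence, for a stopping time $\tau$, $g_t=G_t-G_\tau$ and $h\in\mathcal P$, It\^o's formula shows that
\begin{equation}\label{eq:ito}
h(g_t^2,Z_t)-h(0,Z_\tau)-\int_\tau^t\cA_{\theta_0}h(g_u^2,Z_u)\,\dd u,\qquad t\ge\tau,
\end{equation}
is a local martingale. It is a sum of stochastic integrals with respect to the Brownian part of $L$ and the compensated power jump processes of orders one to four.

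Let $\cQ_k$ be the space of homogeneous polynomials of degree $k$ in $z$. We write $f^{(k)}$ for the component in $\cQ_k$ of a polynomial $f(z)$. For $k=1,2$ define $\cA_k:\cQ_k\to\cQ_k$ and $\cB_k:\cQ_{k-1}\to\cQ_k$ by
\[
\cA_kf=(\cA f)^{(k)},\qquad\cB_kf=\bigl(\cA(rf)|_{r=0}\bigr)^{(k)} .
\]
We identify them with their matrices in the monomial bases.

The statistics we use are built from an exponential filter of the squared returns. With $\Upsilon=\mathrm{diag}(1,\dots,2q)$ and $\mathbf 1=(1,\dots,1)^\top$, set
\[
x_0=0,\qquad x_i=e^{-\Delta_i\Upsilon}x_{i-1}+r_i\mathbf 1\in\mathbb R^{2q},\qquad\psi(x,r)=(r,r^2,rx)\in\mathbb R^{2q+2}.
\]
We shall compare the sum of the $\psi(x_{i-1},r_i)$ per unit of time with
\[
\bmm(\theta)=\Bigl(m,\ \omega,\ \bigl(m^2/j+\ba^\top(j-\tB)^{-1}(\Sigma\ba+\omega\be)\bigr)_{j=1,\dots,2q}\Bigr).
\]
The comparison is biased when the gaps do not shrink. The following lemma provides what is needed to remove the bias. Operators act on vectors of polynomials componentwise.

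\begin{lem}\label{lem:alg}
The following statements hold on $\Theta^\circ$.

1) The pairs $(\cA_1,\cB_1)$ and $(\cA_2,\cB_2)$ are controllable.

2) There is a vector $\phi(x,z)$ of polynomials of degree at most two, affine in $x$, such that $h_x(r,z)=\psi(x,r)+\phi(x+r\mathbf 1,z)$ satisfies
\begin{equation}\label{eq:poisson}
(\cA h_x)(0,z)-(\Upsilon x)\cdot\nabla_x\phi(x,z)=\bmm(\theta).
\end{equation}
Its coefficients are rational functions of $\theta$ without poles in $\Theta^\circ$.

3) $|\bmm(\theta)-\bmm(\theta')|\ge c|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.
\end{lem}

\begin{proof}
1) We have $\cA_1=\tB^\top$ and $\cB_1=\ba$. An eigenvector of $\tB$ is proportional to $(1,\zeta,\dots,\zeta^{q-1})^\top$ with $\tilde b(\zeta)=0$. Its product with $\ba$ is $a(\zeta)\ne0$, so the first pair is controllable.

Identify $\cQ_2$ with the symmetric matrices. Then
\[
\cA_2F=\tB^\top F+F\tB+\kappa(\be^\top F\be)\ba\ba^\top,\qquad
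\cB_2(y^\top z)=(\ba^\top z)\,\bigl((I+\kappa\ba\be^\top)y\bigr)^\top z .
\]
The matrix $I+\kappa\ba\be^\top$ is invertible. Thus a complex symmetric matrix $S$ that annihilates the range of $\cB_2$ in the trace pairing satisfies $S\ba=0$. If $S$ also satisfies the left eigenvector equation for $\cA_2$, then $\tB S+S\tB^\top$ is a multiple of $S$. So $\ker S$ is invariant under $\tB^\top$ and contains $\ba$. Controllability of the first pair gives $S=0$.

2) Let $\mathcal E$ be the span of $1$ and the entries of $z$, $zz^\top$, $x$ and $xz^\top$. On $\mathcal E$ put
\[
\cA^\circ f=\cA[f(x+r\mathbf 1,z)]|_{r=0}-(\Upsilon x)\cdot\nabla_xf .
\]
It agrees with $\cA$ on polynomials in $z$. For the $j$-th coordinate $x^j$ of $x$,
\[
\cA^\circ x^j=v-jx^j,\qquad\cA^\circ(x^jz)=(\tB-j)x^jz+vz+\kappa v^2\be .
\]
Modulo constants, $\cA^\circ$ is block triangular, with diagonal blocks $\cA_1$, $\cA_2$, $-j$ and $\cA_1-j$. All of them are invertible. Only $\cA_2$ needs comment: if $\cA_2F=0$, then
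\[
F=\kappa(\be^\top F\be)\int_0^\infty e^{\tB^\top t}\ba\ba^\top e^{\tB t}\dd t,
\]
so $\be^\top F\be=\kappa\chi\,\be^\top F\be$ and $F=0$.

Hence there is a unique $\phi$ with components in $\mathcal E$ and $\phi(0,0)=0$ for which $\cA^\circ\phi+(v,\kappa v^2,vx)$ is constant. This expression is the left side of \eqref{eq:poisson}. To find the constant, apply the linear functional
\[
1\mapsto1,\quad z\mapsto0,\quad zz^\top\mapsto\Sigma,\quad x^j\mapsto m/j,\quad x^jz\mapsto(j-\tB)^{-1}(\Sigma\ba+\omega\be).
\]
By \eqref{eq:lyap} it vanishes on the range of $\cA^\circ$ and sends $(v,\kappa v^2,vx)$ to $\bmm(\theta)$. Rationality follows from Cramer's rule.

3) Write $\ba^\top(\zeta-\tB)^{-1}(\Sigma\ba+\omega\be)=n(\zeta)/\tilde b(\zeta)$ with $\deg n<q$. By \eqref{eq:lyap},
\[
(\zeta-\tB)\Sigma+\Sigma(-\zeta-\tB^\top)=\omega\be\be^\top .
\]
Multiply by $\ba^\top(\zeta-\tB)^{-1}$ on the left and by $(-\zeta-\tB^\top)^{-1}\ba$ on the right. Since $\ba^\top(\zeta-\tB)^{-1}\be=a(\zeta)/\tilde b(\zeta)$, we get
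\begin{equation}\label{eq:factor}
\omega\tilde b(\zeta)\tilde b(-\zeta)+n(\zeta)\tilde b(-\zeta)+n(-\zeta)\tilde b(\zeta)=\omega\check b(\zeta)\check b(-\zeta).
\end{equation}
A common zero of $n$ and $\tilde b$ would lie in the left half-plane. It would then be a zero of $\check b$, hence of $a$ and $b$. So $n$ and $\tilde b$ are coprime.

The vector $\bmm$ determines $m$, $\omega$ and $2q$ values of $n/\tilde b$. These values determine $n$ and $\tilde b$, because the numerator of the difference of two such fractions has degree below $2q$. Next, \eqref{eq:factor} determines $\check b$ as the monic factor with zeros in the left half-plane. Finally, $\theta$ is a smooth function of $(m,\omega,\tilde b,\check b)$, through
\[
a=\check b-\tilde b,\qquad b=\tilde b+\mu a,\qquad\alpha_0=m\tilde b(0)/b(0),\qquad\kappa=\omega/(m^2+\omega\chi).
\]
Thus $\bmm$ is injective.

Let $\partial$ be a directional derivative with $\partial\bmm=0$. Then $\partial m=\partial\omega=0$, and $\tilde b\,\partial n=n\,\partial\tilde b$ by the same count of degrees. Coprimality and $\deg\partial\tilde b<q$ give $\partial\tilde b=\partial n=0$. Now \eqref{eq:factor} gives $\partial\check b(\zeta)\check b(-\zeta)=-\check b(\zeta)\partial\check b(-\zeta)$. As $\check b(\zeta)$ and $\check b(-\zeta)$ are coprime, $\partial\check b=0$, and the direction is zero. So $\bmm$ is an injective immersion, and the bound follows by compactness.
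\end{proof}

We can now define the estimator. Apply Lemma \ref{lem:bass} to $(\cA_k,\cB_k)$ with $\lambda=2+\max_{k,\,\theta\in\Theta}\|\cA_k\|$, and call the resulting maps $\cK_k:\cQ_k\to\cQ_{k-1}$. For a polynomial $f(z)$ of degree at most two, put
\[
\cL f=f+r\,\bigl(\cK_1f^{(1)}+\cK_2f^{(2)}\bigr)\in\mathcal P .
\]
The added term vanishes at the start of a gap, where $r=0$, but it changes the later evolution of the coefficients. Define also
\begin{equation}\label{eq:defect}
d(u,x,r,z)=(e^{-u\cA}h_x)(r,z)-\psi(x,r)+u\,\bmm(\theta)-\phi(e^{-u\Upsilon}x+r\mathbf 1,z).
\end{equation}
Starting from $\delta_0=0$, compute vectors of polynomials in $z$ by
\begin{equation}\label{eq:rec}
\delta_i(z)=(e^{-\Delta_i\cA}\cL\delta_{i-1})(r_i,z)+d(\Delta_i,x_{i-1},r_i,z).
\end{equation}
This recursion has a fixed dimension and involves only the data and the candidate $\theta$. Our estimating function is
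\begin{equation}\label{eq:Psi}
\Psi_T(\theta)=\sum_{i\le N(T)}\psi(x_{i-1},r_i)-\tau_{N(T)}\bmm(\theta)+\delta^{(0)}_{N(T)}(\theta),
\end{equation}
and $\hat\theta_T$ is any measurable minimizer of $|\Psi_T|$ on $\Theta$.

We need two auxiliary results. The first is an exact identity, with no condition on the gaps.

\begin{thm}\label{thm:mart}
Take $\theta=\theta_0$ and $H_i=\sum_{l\le i}\psi(x_{l-1},r_l)-\tau_i\bmm+h_{x_i}+\cL\delta_i$. For every sampling scheme, the formula
\[
M_t=\bigl(e^{-(t-\tau_i)\cA}H_i\bigr)\bigl((G_t-G_{\tau_i})^2,Z_t\bigr),\qquad t\in[\tau_i,\tau_{i+1}],
\]
is unambiguous and defines a local martingale.
\end{thm}

\begin{proof}
Since $\cA1=0$ and $(\cL f)(0,z)=f(z)$, equations \eqref{eq:defect} and \eqref{eq:rec} give
\[
(e^{-\Delta_{i+1}\cA}H_i)(r_{i+1},z)=H_{i+1}(0,z)\qquad\text{for all }z .
\]
So the two definitions of $M_{\tau_{i+1}}$ agree. The coefficients of $H_i$ are $\cF_{\tau_i}$-measurable. On $(\tau_i,\tau_{i+1}]$, the time derivative of the exponential cancels the drift in \eqref{eq:ito}. Thus $M-M_0$ is a sum of stochastic integrals with respect to the five martingales named after \eqref{eq:ito}. The integrands are adapted and left-continuous with right limits, hence locally bounded.
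\end{proof}

The second result is a pathwise bound. Let $R_l$ be the sum of the squared increments of $G$ along the partition of $[l-1,l]$ made by the observation times, plus $\sup_{t,u\in[l-1,l]}(G_t-G_u)^2$. Put
\[
X_k=1+\sum_{l=1}^ke^{-(k-l)/4}R_l+\sup_{t\in[k-1,k]}|Z_t| .
\]

\begin{lem}\label{lem:bounds}
There are constants $K$, $\varepsilon_0$ and a complex neighbourhood $\cU$ of $\Theta$, depending only on $\Theta$ and $\mu$, such that each $\delta_i$ is holomorphic in $\theta\in\cU$ and the following holds. If $\varepsilon\le\varepsilon_0$ and \eqref{eq:W} is satisfied, then for $t\in[k-1,k]$
\begin{align}
\sup_{\theta\in\cU}\bigl|\delta^{(0)}_{N(t)}-\delta^{(0)}_{N(k-1)}\bigr|&\le C(\varepsilon+W_k)(1+W_k)^3X_k^2,\label{eq:b1}\\
|\Psi_t(\theta_0)-\Psi_{k-1}(\theta_0)|+|M_t-\Psi_t(\theta_0)|&\le C(1+W_k)^4X_k^2 .\label{eq:b2}
\end{align}
The constant $C$ does not depend on $\varepsilon$.
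\end{lem}

\begin{proof}
The coefficients of $\cA$, $\cL$, $\phi$ and $\bmm$ are rational in $\theta$ without poles on $\Theta$. They are therefore holomorphic and bounded on the set $\cU$ of complex points within a small distance $\eta$ of $\Theta$. We treat each of the $2q+2$ components of $\delta_i$ separately.

\emph{One step.} For $f\in\cQ_j$, $j=1,2$, the part of degree $j$ in $z$ of $(e^{-u\cA}\cL f)(r,z)$ does not depend on $r$. Call it $S_j(u)f$. Then $S_j(0)=I$ and $S_j'(0)=-(\cA_j+\cB_j\cK_j)$. For $\theta\in\cU$, equip $\cQ_j$ with the norm given by Lemma \ref{lem:bass} at a nearest point of $\Theta$. These norms are uniformly equivalent. If $\eta$ and $\varepsilon_0\le1$ are small, then
\[
\|S_j(u)\|\le e^{-2u}+C\eta u+Cu^2\le e^{-u}\quad(u\le\varepsilon_0),\qquad\|S_j(u)\|\le e^{Cu}\quad(u\ge0).
\]

The function $d$ is a polynomial of degree at most two in $(x,r,z)$, affine in $x$. It vanishes at $u=0$, and $\partial_ud=0$ at $u=r=0$ by \eqref{eq:poisson}. Hence all its coefficients are $O(ue^{Cu})$, and those of the monomials without $r$ are $O(u^2e^{Cu})$.

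Put $\rho_i=\Delta_i+r_i$ and $A_{j,i}=\exp\{K_0\Lambda_{j,i}-(\tau_i-\tau_{j-1})\}$. Here $K_0$ is so large that each factor $e^{C\Delta_i}$ in this proof is at most $C'A_{i,i}$, with $C'$ independent of $\varepsilon$. Separating the degrees in \eqref{eq:rec}, we find
\begin{equation}\label{eq:step}
\begin{aligned}
|x_i|&\le A_{i,i}\bigl(|x_{i-1}|+C\rho_i\bigr),\\
|\delta_i^{(2)}|&\le A_{i,i}\bigl(|\delta^{(2)}_{i-1}|+C\Delta_i^2\bigr),\\
|\delta_i^{(1)}|&\le A_{i,i}\bigl(|\delta^{(1)}_{i-1}|+C\rho_i(|\delta^{(2)}_{i-1}|+\Delta_i)+C\Delta_i^2|x_{i-1}|\bigr),\\
|\delta_i^{(0)}-\delta^{(0)}_{i-1}|&\le CA_{i,i}\,\rho_i\bigl(|\delta^{(1)}_{i-1}|+(|\delta^{(2)}_{i-1}|+\Delta_i)(1+r_i+|x_{i-1}|)\bigr).
\end{aligned}
\end{equation}

\emph{Iteration.} The first three inequalities give
\begin{gather*}
|x_i|\le C\sum_{j\le i}A_{j,i}\rho_j,\qquad|\delta_i^{(2)}|\le C\sum_{j\le i}A_{j,i}\Delta_j^2,\\
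|\delta_i^{(1)}|\le C\sum_{j\le i}A_{j,i}\Delta_j\rho_j+C\sum_{j,l\le i}A_{j\wedge l,i}\Delta_j^2\rho_l .
\end{gather*}
Take $K=K_0+2$. Let $N(k-1)\le i\le N(k)$, $n=N(k)+1$ and $t_j=\tau_n-\tau_{j-1}$. For $j\le l\le i$ we have $\tau_n-\tau_i\le3+\Lambda_{j,n}$ and $\Delta_l\le\varepsilon+\Lambda_{j,n}$. In particular $A_{j,i}\le Ce^{(K-1)\Lambda_{j,n}-t_j}$. By \eqref{eq:W} and the inequality $ye^{(K-1)y}\le e^{Ky}-1$,
\begin{equation}\label{eq:A}
A_{j,i}\le C(1+W_k)e^{-3t_j/4},\qquad\Delta_lA_{j,i}\le C(\varepsilon+W_k)e^{-3t_j/4}.
\end{equation}
Moreover
\begin{equation}\label{eq:sums}
\sum_{j\le i}\Delta_je^{-t_j/4}\le4,\qquad\sum_{j\le i}\rho_je^{-t_j/2}\le CX_k .
\end{equation}
The first bound is a comparison with an integral. For the second, split the $j$-th gap at the integers. Then $r_j$ is at most $\Delta_j+2$ times the sum of the squared increments over the pieces. We have $(\Delta_j+2)e^{-t_j/4}\le C$, and $t_j\ge k-l$ if the gap has a piece in $[l-1,l]$. This proves \eqref{eq:sums}. Since $t_{j\wedge l}=\max(t_j,t_l)$, we obtain
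\begin{equation}\label{eq:state}
|x_i|\le C(1+W_k)X_k,\qquad|\delta_i^{(2)}|\le C(\varepsilon+W_k),\qquad|\delta_i^{(1)}|\le C(\varepsilon+W_k)X_k .
\end{equation}

\emph{Conclusion.} If the $j$-th gap is long and meets $[k-1,k]$, then \eqref{eq:W} gives $e^{(K_0+1)\Delta_j}\le1+W_k$. So every gap meeting $[k-1,k]$ satisfies
\begin{equation}\label{eq:onegap}
A_{j,j}\le1+W_k,\qquad e^{\Delta_j}\le C(1+W_k),\qquad\Delta_j\le\varepsilon+W_k .
\end{equation}
At most one of the gaps ending in $(k-1,k]$ starts before $k-1$. Splitting at the integers again gives
\[
\sum_{k-1<\tau_j\le k}\rho_j+(G_t-G_{\tau_{N(t)}})^2\le C(1+W_k)X_k .
\]
Summing the last line of \eqref{eq:step} now yields \eqref{eq:b1}. The bound on the increment of $\Psi$ follows from \eqref{eq:Psi}. Finally, with $i=N(t)$, the difference $M_t-\Psi_t(\theta_0)$ is the value of
\[
e^{-(t-\tau_i)\cA}\bigl[h_{x_i}+\cL(\delta_i^{(1)}+\delta_i^{(2)})\bigr]
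\]
at $r=(G_t-G_{\tau_i})^2$, $z=Z_t$. With $y=1+r+|z|$, its modulus is at most
\[
C(1+W_k)\bigl[(1+|\delta_i^{(2)}|)y^2+(|x_i|+|\delta_i^{(1)}|)y\bigr].
\]
Together with \eqref{eq:state}, this proves \eqref{eq:b2}.
\end{proof}

Consider the sequence whose $k$-th term consists of $Y_{k-1}$, the increments of $L$ on $(k-1,k]$, and the observation times in that interval measured from $k-1$. We call the sampling \emph{jointly stationary and ergodic} if this sequence is so. Suprema over schemes are taken with the law of the model fixed, and include the choice of the filtration.

\begin{thm}\label{thm:main}
There is $D_0>0$, depending only on $\Theta,\mu,s,\Gamma$, such that the following statements hold under Assumption (M).

1) For every scheme in $\cS(D_0)$, $\hat\theta_T\to\theta_0$ almost surely as $T\to\infty$.

2) For every $y>0$,
\[
\limsup_{T\to\infty}\ \sup_{\cS(D_0)}P\bigl(\sqrt T\,|\hat\theta_T-\theta_0|>y\bigr)\le C/y^2 .
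\]

3) Suppose that the scheme is in $\cS(D_0)$, the sampling is jointly stationary and ergodic, and $\theta_0$ is interior to $\Theta$. Then the limits in probability
\[
\mathbf J=-\lim_{T\to\infty}\frac{\partial_\theta\Psi_T(\theta_0)}T,\qquad
\Omega=\lim_{n\to\infty}\frac1n\sum_{k\le n}(M_k-M_{k-1})(M_k-M_{k-1})^\top
\]
exist and are deterministic, and $\mathbf J$ has full column rank. With $\mathbf J^+=(\mathbf J^\top\mathbf J)^{-1}\mathbf J^\top$,
\[
\sqrt T(\hat\theta_T-\theta_0)\stackrel{d}{\to}\mathcal N\bigl(0,\mathbf J^+\Omega\,\mathbf J^{+\top}\bigr).
\]
\end{thm}

\begin{proof}
We first show that $\Psi_T$ separates parameters, and then that it is small at $\theta_0$.

\emph{Step 1: moments.} Apply Burkholder's inequality to the martingale $G$ stopped at the times $(\tau_i\vee(l-1))\wedge l$, and Doob's inequality to its oscillation. This gives
\[
E[R_l^\beta\mid\cF_{l-1}]\le C\,E\bigl[|G_l-G_{l-1}|^{2\beta}\mid\cF_{l-1}\bigr],\qquad1\le\beta\le s .
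\]
Also $\sup_{t\le1}|Y_t|\le C(|Y_0|+[G,G]_1)$ by variation of constants. Hence $\|X_k\|_{L^s}\le C$.

For a suitable $C$, the process $\sum_{l\le n}(R_l^3-C|G_l-G_{l-1}|^6)$ is a supermartingale with increments bounded in $L^{4/3}$. Its martingale part is $o(n)$ almost surely and $O(n^{3/4})$ in $L^{4/3}$. The ergodic theorem applies to $|G_l-G_{l-1}|^6$ and to $\sup_{[l-1,l]}|Z|^3$. We conclude that $n^{-1}\sum_{k\le n}X_k^3\le C$ holds \emph{eventually}. By this we mean that it holds almost surely for all large $n$, and also with probability tending to one uniformly over the schemes.

\emph{Step 2: separation.} Fix $\nu\ge12$ such that $1/s':=2/s+4/\nu<1/2$. For $\varepsilon\le\varepsilon_0$, take $D_0$ and $W_k$ from Lemma \ref{lem:gaps}, with the $K$ of Lemma \ref{lem:bounds}. Then $E[(\varepsilon+W_k)^3(1+W_k)^9]\le C\varepsilon^3$. By \eqref{eq:b1}, H\"older's inequality, Step 1 and the ergodic theorem for $W$, eventually
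\[
\sup_{\cU}|\delta^{(0)}_{N(T)}|\le C\varepsilon T .
\]
By Cauchy's estimates, $\delta^{(0)}_{N(T)}$ is then Lipschitz on $\Theta$ with constant $C\varepsilon T$. By \eqref{eq:onegap}, $T-\tau_{N(T)}\le1+W_{\lceil T\rceil}$, so $\tau_{N(T)}\ge T/2$ eventually. We now fix $\varepsilon$, and with it $D_0$, small enough in relation to the constant in Lemma \ref{lem:alg}, part 3. Then, eventually,
\begin{equation}\label{eq:sep}
|\Psi_T(\theta)-\Psi_T(\theta')|\ge cT|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
As $|\Psi_T(\hat\theta_T)|\le|\Psi_T(\theta_0)|$, this implies $|\hat\theta_T-\theta_0|\le2|\Psi_T(\theta_0)|/(cT)$.

\emph{Step 3: consistency and rate.} The right side of \eqref{eq:b2} is bounded in $L^{s'}$, and $s'>2$. So $\sup_{t\le n}|M_t|$ is integrable for each $n$. By Theorem \ref{thm:mart}, $M$ is a martingale, and its unit increments are bounded in $L^{s'}$. The strong law for martingales, \eqref{eq:b2} and the Borel--Cantelli lemma give $\Psi_T(\theta_0)/T\to0$ almost surely. We also get $E|\Psi_T(\theta_0)|^2\le CT$ for $T\ge1$. This proves 1) and 2).

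\emph{Step 4: normality.} Let $\Xi_k$ be either $M_k-M_{k-1}$, or $\delta^{(0)}_{N(k)}-\delta^{(0)}_{N(k-1)}$ at a fixed $\theta\in\cU$. For $k>n$, let $\Xi_k^n$ be the same quantity when the whole construction is started at time $k-n$ instead of $0$. For fixed $n$, the sequence $(\Xi_k^n)_k$ is stationary and ergodic. Both $\Xi_k$ and $\Xi^n_k$ are bounded in $L^{s'}$, uniformly in $k$, $n$ and $\theta$.

The state $(x_i,\delta_i^{(2)},\delta_i^{(1)})$ follows an affine recursion. Let $\tau_j$ be the first observation after $k-n$. By \eqref{eq:step}, \eqref{eq:state} and \eqref{eq:onegap}, the delay $\tau_j-(k-n)$ and the states of the two runs at $\tau_j$ are tight, uniformly in $k$ and $n$. From then on, the difference of the states follows the homogeneous recursion. By \eqref{eq:A} and \eqref{eq:sums}, up to the index $N(k-1)$ its norm is multiplied by at most
\[
C(1+W_k)X_k\,e^{-(k-\tau_j)/4}.
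\]
When $\tau_j\le k-1$, the variables $\Xi_k$ and $\Xi_k^n$ are the same affine function of the respective states at that index, and the coefficients of this function are tight. Therefore $\Xi_k-\Xi_k^n\to0$ as $n\to\infty$, in probability and hence in $L^2$, uniformly in $k$.

By the ergodic theorem for $\Xi^n$, the averages of $\Xi_k$ and of $\Xi_k\Xi_k^\top$ converge in $L^1$ to constants. This gives $\Omega$. Cauchy's integral formula gives $\mathbf J$, and shows that the second derivatives of $\Psi_T/T$ are $O_P(1)$ uniformly near $\theta_0$. The rank of $\mathbf J$ is full by \eqref{eq:sep}.

The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) applies, since the normalized sums of squares converge to a constant and the increments are bounded in $L^{s'}$. With \eqref{eq:b2}, it gives $T^{-1/2}\Psi_T(\theta_0)\to\mathcal N(0,\Omega)$ in law. Expanding the first order condition at $\hat\theta_T$, we obtain
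\[
\sqrt T(\hat\theta_T-\theta_0)=\mathbf J^+T^{-1/2}\Psi_T(\theta_0)+o_P(1).\qedhere
\]
\end{proof}

\begin{remark}
Sampling triggered by price moves is covered when $\mu<1$. Suppose that the price is recorded whenever it has moved by $\eta$ since the last record. Given $\cF_t$ and the jumps of $L$, the increment $G_{t+D}-G_t$ is Gaussian with variance at least $(1-\mu)\alpha_0D$. If there is no record in $(t,t+D]$, it lies in $[-2\eta,2\eta]$. So the scheme belongs to $\cS(D)$ with $D=11\eta^2/((1-\mu)\alpha_0)$, and Theorem \ref{thm:main} applies to every sufficiently small fixed $\eta$.
\end{remark}

\section{Estimation with Large Gaps}\label{sec:long}

For the order (1,1), the positivity of $V$ can replace the smallness of the gaps.

\begin{thm}\label{thm:11}
Let $p=q=1$ and $a_1>0$ on $\Theta$. For every $D<\infty$ there is an estimator $\tilde\theta_T$, whose definition depends only on $\Theta,\mu,s,\Gamma,D$, such that under Assumption (M)
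\[
\tilde\theta_T-\theta_0=O_P(T^{-1/2}),
\]
uniformly over all sampling schemes with $\Delta_i\le D$.
\end{thm}

\begin{proof}
Constants may now also depend on $D$. Put $U=a_1Z$ and take the right-continuous version $V=m+U$. Let $\lambda_1=b_1-\mu a_1$ and $\lambda_2=2\lambda_1-\kappa a_1^2$. By \eqref{eq:gen}, the drifts of $V$ and $V^2$ are
\begin{equation}\label{eq:drifts}
-\lambda_1U\qquad\text{and}\qquad-\lambda_2V^2+2\lambda_1mV .
\end{equation}
Choose a compact interval $I\subset(0,\infty)$ of positive length that contains $\lambda_1$ and $\lambda_2$ for all $\theta\in\Theta$. Put $\beta=e^{D\max I}$ and $Q=1+3\beta^2\max_\Theta(m+\omega/\kappa)$. Note that $EV_0=m$ and $EV_0^2=\omega/\kappa$. We shall also use
\begin{equation}\label{eq:lower}
V_t\ge V_u\,e^{-b_1(t-u)}\prod_{u<u'\le t}\bigl(1+a_1(L_{u'}-L_{u'-})^2\bigr),\qquad u\le t .
\end{equation}

\emph{Step 1: an observable sign of high volatility.} For $t\in(\tau_i,\tau_{i+1}]$, let $\xi_t$ be the indicator that the sum of the $r_l$ with $\tau_i-4D<\tau_l\le\tau_i$ exceeds a level $H$. We show that $H$ can be chosen so that, for a constant $c_0>0$,
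\begin{equation}\label{eq:high}
\frac1T\int_0^T\xi_t(V_t^j-Q)\,\dd t\ge c_0-o_P(1),\qquad j=1,2 .
\end{equation}

Let $t\ge6D$ and $t'=t-6D$. The gaps in the sum defining $\xi_t$ lie in $[t',t]$. They include all gaps between the first observation at or after $t-4D$ and the first at or after $t-2D$. Let $R$ be the sum of the $r_l$ between these two stopping times. Optional stopping and \eqref{eq:lower} give $E[R\mid\cF_{t'}]\ge cV_{t'}$. Burkholder's inequality and \eqref{eq:gen} give $E[R^2\mid\cF_{t'}]\le CV_{t'}^2$. By the Paley--Zygmund inequality and \eqref{eq:lower}, for large $H$,
\[
P(\xi_t=1,\ V_t\ge Q+1\mid\cF_{t'})\ge c\,\mathbf 1_{V_{t'}\ge CH}.
\]

If $V_t\le Q$, then \eqref{eq:lower} bounds $V$ and the jumps of $L$ on $(t',t]$ by constants. On this event the increments of $G$ coincide with those of the integral of a bounded predictable process with respect to a L\'evy process with bounded jumps and bounded drift. By Burkholder's inequality, the sum of the squared increments of that integral has bounded conditional moments of every order. So $P(\xi_t=1,V_t\le Q\mid\cF_{t'})\le C_kH^{-k}$ for every $k$, and
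\begin{equation}\label{eq:cond}
E[\xi_t(V_t^j-Q)\mid\cF_{t'}]\ge c\,\mathbf 1_{V_{t'}\ge CH}-QC_kH^{-k}.
\end{equation}

Since $\kappa\ge c$, $\mu\le1$ and $\int y^8\Pi(\dd y)\le C$, the Cauchy--Schwarz inequality gives $\Pi(|y|>c')\ge c'$ for a constant $c'>0$. Thus the factor multiplying $V_u$ in \eqref{eq:lower} exceeds $2$ over a unit interval with probability at least $c$, independently for disjoint intervals. Hence $P(V_0\ge2^n\alpha_0)\ge c^n$, which is a polynomial lower bound on the tail of $V_0$.

Choosing $k$ and then $H$ large, we make the mean of the right side of \eqref{eq:cond} at least a constant $c_0>0$. That side is stationary and ergodic. The variables $\xi_t(V_t^j-Q)$, centred at their conditional means given $\cF_{t-6D}$, are bounded in $L^2$ and uncorrelated at lags of at least $6D$. This proves \eqref{eq:high}, uniformly over the schemes.

\emph{Step 2: bounded weights.} Let $0<\gamma\le1/(2\beta D)$. For $\ell\in I$, put $f_0=0$ and, for $t\in(\tau_i,\tau_{i+1}]$,
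\[
f_t=f_{\tau_i}+\gamma(\xi_t-f_{\tau_i})\frac{e^{\ell(t-\tau_i)}-1}{\ell},\qquad
w_t=\ell f_{\tau_i}-\gamma(\xi_t-f_{\tau_i}).
\]
Then $w$ is predictable and constant on each gap, and $w=\ell f-\dot f$. By induction, $0\le f\le1$ and $|\partial_\ell f|\le D$. Moreover
\[
\dot f_t\ge\gamma(\xi_t-\beta f_{\tau_i}),\qquad f_{\tau_{i+1}}\le e^{-\gamma\Delta_{i+1}}f_{\tau_i}+\gamma\beta\Delta_{i+1}\xi_t .
\]
Iterating the second inequality gives $f_{\tau_i}\le3\beta\gamma\int_0^te^{-\gamma(t-u)}\xi_u\dd u$. Put $\bar V_{j,t}=\gamma\int_t^\infty e^{-\gamma(u-t)}V_u^j\dd u$. By Fubini's theorem and the choice of $Q$, for all $\ell\in I$,
\[
\frac1\gamma\int_0^T\dot f_tV_t^j\dd t\ge\int_0^T\xi_t(V_t^j-Q)\,\dd t-3\beta^2\int_0^T|\bar V_{j,t}-EV_0^j|\,\dd t .
\]
By \eqref{eq:drifts}, the autocovariances of $V$ and $V^2$ at lag $u$ are at most $Ce^{-cu}$ in modulus. So $E|\bar V_{j,0}-EV_0^j|\le C\sqrt\gamma$. Fix $\gamma$ small. By \eqref{eq:high} and the ergodic theorem, with probability tending to one uniformly over the schemes,
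\begin{equation}\label{eq:rel}
\inf_{\ell\in I}\int_0^T\dot f_tV_t^j\,\dd t\ge cT,\qquad j=1,2 .
\end{equation}

\emph{Step 3: estimation of $m$ and $\lambda_1$.} From now on, integrals are taken in $\dd t$ over $[0,T]$, and sums run over $1\le i\le N(T)$. We write $F\approx F'$ if $\sup_{\ell\in I}|F-F'|=O_P(\sqrt T)$ uniformly over the schemes. By \eqref{eq:ito}, \eqref{eq:drifts} and integration by parts,
\begin{equation}\label{eq:parts}
\sum w_{\tau_i}r_i\approx\int wV,\qquad\int\dot fV\approx\lambda_1\int fU,\qquad
\int\dot fV^2\approx\int f(\lambda_2V^2-2\lambda_1mV).
\end{equation}
Indeed, each error is a stochastic integral plus boundary terms, with second moment $O(T)$ by Assumption (M). It is linear in the weights, so the same is true of its derivative in $\ell$. Uniformity in $\ell$ follows from $\sup_I|F|^2\le C\int_I(|F|^2+|\partial_\ell F|^2)\dd\ell$. The same argument applies to constant weights and to the relations in the next two steps.

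With weights equal to one, \eqref{eq:parts} shows that $\tilde m=T^{-1}\sum r_i$ is $\sqrt T$-consistent for $m$. Since $\int\dot f$ is bounded, it also gives
\[
\sum w_{\tau_i}(r_i-\tilde m\Delta_i)\approx\int(\ell f-\dot f)U\approx\Bigl(\frac\ell{\lambda_1}-1\Bigr)\int\dot fV .
\]
By \eqref{eq:rel}, a minimizer $\tilde\lambda_1\in I$ of the modulus of the left side is $\sqrt T$-consistent for $\lambda_1$.

\emph{Step 4: linear functionals of the volatility.} Consider $\int\eta U+\sum\zeta_ir_iU_{\tau_i}$, where $\eta_t$ and $\zeta_i$ are determined by the data up to $t$ and $\tau_i$ respectively, and are bounded together with their derivatives in $\ell$. We show that this quantity is $\approx$ to a statistic.

Let $\tilde f$ start at $0$, jump by $\zeta_ir_i$ at $\tau_i$, and between observations satisfy
\[
\dd\tilde f_t=(\lambda_1\tilde f_t-\tilde w_t+\eta_t)\dd t,\qquad\tilde w_t=(\lambda_1+\gamma)\tilde f_{\tau_i}\quad\text{for }t\in(\tau_i,\tau_{i+1}].
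\]
Over a gap $\Delta$, the homogeneous part multiplies $\tilde f$ by $1-\gamma(e^{\lambda_1\Delta}-1)/\lambda_1\in[0,e^{-\gamma\Delta}]$. Hence $\tilde f_t$, $\tilde w_t$ and their derivatives in $\ell$ and $\lambda_1$ are bounded, uniformly on $I\times I$, by
\[
C\Bigl(1+\sum_{\tau_i\le t}e^{-\gamma(t-\tau_i)/2}r_i\Bigr),
\]
which is bounded in $L^4$. Integration by parts for $\tilde fU$ gives
\[
\int\eta U+\sum\zeta_ir_iU_{\tau_i}\approx\int\tilde wU\approx\sum\tilde w_{\tau_i}(r_i-m\Delta_i).
\]
The derivatives of the last sum in $m$ and $\lambda_1$ are $O_P(T)$, uniformly for $\ell,\lambda_1\in I$ and bounded $m$. So we may replace these parameters by $\tilde m$ and $\tilde\lambda_1$, which proves the claim.

\emph{Step 5: the remaining parameters.} Let $u_t=t-\tau_{N(t)}$ and $g_t=G_t-G_{\tau_{N(t)}}$. By \eqref{eq:gen}, inside a gap the process $g^4+6g^2U/\lambda_1-6mug^2$ has drift
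\[
c_*V^2-6m(u+1/\lambda_1)V,\qquad c_*=\kappa+6(1+\kappa a_1)/\lambda_1 .
\]
Therefore
\[
c_*\int wV^2\approx\sum w_{\tau_i}\Bigl(r_i^2+\frac{6r_iU_{\tau_i}}{\lambda_1}-6m\Delta_ir_i\Bigr)+6m\int w\Bigl(u+\frac1{\lambda_1}\Bigr)V .
\]
By Steps 3 and 4, the right side is $\approx$ to a statistic. Taking the weight one in place of $w$, and using \eqref{eq:parts}, we obtain a $\sqrt T$-consistent estimator of $\sigma_*=2\lambda_1m^2c_*/\lambda_2$. For the weights of Step 2, \eqref{eq:parts} gives
\[
c_*\int wV^2-\frac{\ell\sigma_*}m\int fV\approx c_*\Bigl(\frac\ell{\lambda_2}-1\Bigr)\int\dot fV^2 .
\]
The left side is again $\approx$ to a statistic. By \eqref{eq:rel}, minimizing its modulus over $I$ estimates $\lambda_2$ at the rate $\sqrt T$.

Finally, $(m,\lambda_1,\lambda_2,\sigma_*)$ determines $c_*$, and
\[
\frac{c_*-6/\lambda_1}{2\lambda_1-\lambda_2}=\frac1{a_1^2}+\frac6{a_1\lambda_1}.
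\]
The right side has a negative derivative in $a_1>0$. Hence $a_1$, and then $\kappa$, $b_1$ and $\alpha_0$, are smooth functions of these four quantities. We take for $\tilde\theta_T$ a point of $\Theta$ at which they are closest to their estimates.
\end{proof}

\begin{remark}
For $q=2$, feedback cannot handle every bound $D$. Suppose that $\tB$ has distinct real eigenvalues $-\ell_1,-\ell_2$, and let $v-m=U_1+U_2$ be the corresponding decomposition. Consider $f_1U_1+f_2U_2+wr$, where $w$ is the free coefficient. The map $e^{-u\cA}$ multiplies $\ell_jf_j-w$ by $e^{\ell_ju}$. So the value $y(u)$ of $\ell_1f_1-\ell_2f_2$ after a gap $u$ satisfies
\[
E_1E_2\,y(0)=(E_1+E_2)\,y(D/2)-y(D),\qquad E_j=e^{\ell_jD/2}.
\]
If $E_1E_2>1+E_1+E_2$, then whatever $w$ is, one of the gaps $D/2$ and $D$ enlarges $|y|$ by at least a fixed factor greater than one. This is a version of the uncertainty threshold of Athans et al.\ (1977). It limits our method. We do not know whether another estimator is consistent under every bound on the gaps when $q\ge2$.
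\end{remark}

When the gaps are not restricted at all, the obstruction applies to every estimator.

\begin{thm}\label{thm:imp}
Let $\mu<1$. Let $G$ and $G'$ satisfy Assumption (M), with arbitrary parameters in $\Theta$ and independent driving processes whose L\'evy measures are finite. In their joint filtration there is a sampling scheme such that $G_{\tau_i}=G'_{\tau_i}$ for all $i$. In particular, if the parameters differ, no estimator is consistent for both models under all sampling schemes.
\end{thm}

\begin{proof}
By Atkinson (1976), the partial sums $S_n$ of a stationary, ergodic, integrable and centred sequence satisfy $\liminf|S_n|=0$ almost surely. The unit increments of $F=G-G'$ form such a sequence.

Let $O_K=\{|Y_0|+|Y_0'|\le K\}$ have positive probability. By Kac's formula, conditionally on $O_K$, the increments of $F$ between successive integer times with $|Y_n|+|Y'_n|\le K$ also form such a sequence. So, almost surely on $O_K$, the events
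\[
\{|Y_n|+|Y_n'|\le K,\ |F_n|\le1\}
\]
occur for infinitely many $n$.

On such an event, the conditional probability that $F$ vanishes somewhere in $[n,n+1]$ is bounded below by a positive constant. Indeed, with a fixed positive probability neither driving process jumps in that interval. In that case $F$ is conditionally a continuous Gaussian process with bounded drift and with variance rate bounded below, so it changes sign with probability bounded below.

By the conditional Borel--Cantelli lemma, and letting $K\to\infty$, the zero set of $F$ is almost surely unbounded. Take $\tau_{i+1}=\inf\{t\ge\tau_i+1:F_t=0\}$. Right-continuity gives $F_{\tau_i}=0$ for all $i$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Armstrong, E. S. (1975). An extension of Bass' algorithm for stabilizing linear continuous constant systems. \emph{IEEE Trans. Automat. Control} 20, 153--154.

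Athans, M., Ku, R. and Gershwin, S. (1977). The uncertainty threshold principle. \emph{IEEE Trans. Automat. Control} 22, 491--495.

Atkinson, G. (1976). Recurrence of co-cycles and random walks. \emph{J. London Math. Soc.} 13, 486--488.

Bibbona, E. and Negri, I. (2015). Higher moments and prediction-based estimation for the COGARCH(1,1) model. \emph{Scand. J. Statist.} 42, 891--910.

Bosserhoff, F., Francisci, G. and Stelzer, R. (2026). Estimation of L\'evy-driven CARMA models under renewal sampling. arXiv:2603.06062.

Brockwell, P., Chadraa, E. and Lindner, A. (2006). Continuous-time GARCH processes. \emph{Ann. Appl. Probab.} 16, 790--826.

Chadraa, E. (2010). \emph{Statistical modeling with COGARCH(p,q) processes}. PhD thesis, Colorado State University.

Cuchiero, C., Keller-Ressel, M. and Teichmann, J. (2012). Polynomial processes and their applications to mathematical finance. \emph{Finance Stoch.} 16, 711--740.

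do R\^ego Sousa, T., Haug, S. and Kl\"uppelberg, C. (2019). Indirect inference for L\'evy-driven continuous-time GARCH models. \emph{Scand. J. Statist.} 46, 765--801.

Duffie, D. and Glynn, P. (2004). Estimation of continuous-time Markov processes sampled at random time intervals. \emph{Econometrica} 72, 1773--1808.

Fukasawa, M. (2010). Realized volatility with stochastic sampling. \emph{Stochastic Process. Appl.} 120, 829--852.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Haug, S., Kl\"uppelberg, C., Lindner, A. and Zapp, M. (2007). Method of moment estimation in the COGARCH(1,1) model. \emph{Econom. J.} 10, 320--341.

Hetel, L., Fiter, C., Omran, H., Seuret, A., Fridman, E., Richard, J.-P. and Niculescu, S. I. (2017). Recent developments on the stability of systems with aperiodic sampling: an overview. \emph{Automatica} 76, 309--335.

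Iacus, S. M., Mercuri, L. and Rroji, E. (2015). Discrete time approximation of a COGARCH(p,q) model and its estimation. arXiv:1511.00253.

Kessler, M. and S\o rensen, M. (1999). Estimating equations based on eigenfunctions for a discretely observed diffusion process. \emph{Bernoulli} 5, 299--314.

Kim, M. and Lee, S. (2013). On the maximum likelihood estimator for irregularly observed time series data from COGARCH(1,1) models. \emph{REVSTAT} 11, 135--168.

Kl\"uppelberg, C., Lindner, A. and Maller, R. (2004). A continuous-time GARCH process driven by a L\'evy process: stationarity and second-order behaviour. \emph{J. Appl. Probab.} 41, 601--622.

Li, Y., Mykland, P. A., Renault, E., Zhang, L. and Zheng, X. (2014). Realized volatility when sampling times are possibly endogenous. \emph{Econometric Theory} 30, 580--605.

Maller, R. A., M\"uller, G. and Szimayer, A. (2008). GARCH modelling in continuous time for irregularly spaced time series data. \emph{Bernoulli} 14, 519--542.

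Renault, E. and Werker, B. J. M. (2011). Causality effects in return volatility measures with random times. \emph{J. Econometrics} 160, 272--279.

\endgroup
\end{document}
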